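\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\ep}{\epsilon}
\newcommand{\Mt}{\mathcal{M}}
\newcommand{\CK}{\omega_1^{\mathrm{CK}}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\DeclareMathOperator{\CC}{CC}
\DeclareMathOperator{\cl}{cl}

\title{Supremal order-2 bygone-state opaque sublanguages\\ of finite-state automata can be $\Sigma^1_1$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

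\noindent{\bf Abstract}
Order-2 bygone-state opacity requires that an agent $A_2$ watching a finite-state automaton is never certain that another agent $A_1$ has identified the state at a given present or past instant. Zhang proved that this property is decidable. We show that his result cannot be extended from verification to synthesis. Let the agents observe through natural projections and know how the automaton is restricted. There is a deterministic automaton with three events whose largest prefix-closed opaque sublanguage is $\Sigma^1_1$-complete. Repeated deletion of violating traces reaches this language only at the Church--Kleene ordinal. We also determine when this can happen. If the agents' observable event sets are nested or disjoint, the language is effectively regular. For every other pair of sets, its complexity depends on the number $k$ of observations over which $A_2$ looks back. It is regular for $k=0$, decidable but not always regular for $k=1$, and $\Sigma^1_1$-complete in the worst case for $2\le k\le\infty$.

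\tableofcontents

\section{Introduction}

Let two agents $A_1$ and $A_2$ watch a \emph{finite-state automaton} (FSA) $G$, where $A_i$ sees the events of a set $E_i$. Agent $A_1$ uses everything it has seen to estimate the state of $G$ at an earlier instant, and $A_2$ tries to find out whether this estimate is a singleton. If $A_2$ can never be certain that it is, then $G$ is \emph{order-2 bygone-state opaque}. Zhang \cite{Zhang26} introduced this property and verified it in doubly exponential time, with a finite automaton that describes all violations.

Once the violations are known, it is natural to remove them. We adopt the usual convention of opacity control that the agents know the restricted behavior \cite{DDM10,Yin26}. Deleting traces then sharpens the estimates of $A_1$, which can create new violations, so the deletion has to be repeated. Its limit is the \emph{supremal opaque sublanguage}. Each round is effective and preserves regularity. We ask whether the limit can be computed, in this way or in any other.

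Order-2 opacity of the current state was introduced by Cui, Yin, Li, and Giua \cite{CYLG22} and generalized by Zhang, Han, Giua, and Seatzu \cite{ZHGS24}. Like \cite{Zhang26}, these papers concern verification. For one observer, a regular secret, and a supervisor that sees all events, the optimal opaque behavior is regular and computable \cite{DDM10}. The closest earlier work we know is that of Badouel, Bednarczyk, Borzyszkowski, Caillaud, and Darondeau \cite{BBBCD07}, from which we take the fixed-point formulation. They consider several observers, each with its own regular secret, and show that the supremal language may be nonregular and the iteration transfinite. We are not aware of an earlier opacity property of finite automata whose supremal language was shown to lie outside the arithmetical hierarchy.

There are two main results. The first (Theorem~\ref{thm:main}) classifies the supremal opaque sublanguage for all pairs of natural projections and all delays $k$. As in $K$-step opacity \cite{SH11}, the delay bounds the number of observations that $A_2$ makes after the instant in question. The property of \cite{Zhang26} is the case $k=\infty$. The worst cases are as follows, where $\CK$ is the least noncomputable ordinal.

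\begin{center}
\begin{tabular}{lccc}
\toprule
 & $k=0$ & $k=1$ & $2\le k\le\infty$\\
\midrule
$E_1,E_2$ nested or disjoint & regular & regular & regular\\
\midrule
any other $E_1,E_2$ & regular & decidable, nonregular & $\Sigma^1_1$-complete\\
\quad rounds of deletion & at most $1$ & $\omega$ & $\CK$\\
\bottomrule
\end{tabular}
\end{center}

In this table any event may be disabled, so the hardness comes from the property alone. The second result (Theorem~\ref{thm:control}) concerns three events, one of which is uncontrollable, and $2\le k\le\infty$. The existence of an enforcing supervisor is then $\Sigma^1_1$-complete, and some automata have such a supervisor but no hyperarithmetical one.

The lower bounds use two known ideas. One is to let the views of two agents encode consecutive configurations of a machine \cite{PR79,Meyden98}. The other is that the choice of an arbitrary integer makes nontermination $\Sigma^1_1$-complete \cite{Chandra78,AP86}. The obstacle particular to our problem is that $A_1$ can identify a state only if all runs it considers possible pass through that state. These runs can then be spliced, and the spliced runs provide ambiguity that a reduction does not want. Splicing is what makes delays $0$ and $1$ decidable. With delay $2$, we make the unwanted spliced runs violate opacity themselves.

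\section{Preliminaries}

\subsection{Notation}

We write $\N$ for the set of nonnegative integers, $\ep$ for the empty word, $|w|$ for the length of a word $w$, and $\subset$ for inclusion, not necessarily strict. A \emph{split} of a word $x$ is a pair $(\alpha,\beta)$ with $\alpha\beta=x$. For $k\in\N\cup\{\infty\}$, it is a \emph{$k$-split} if $|\beta|\le k$.

\subsection{Finite-state automata and agents}

An FSA is a tuple $G=(Q,E,\delta,Q_0)$ with finite sets $Q$ of states and $E$ of events, transitions $\delta\subset Q\times E\times Q$, and initial states $Q_0\subset Q$. It is \emph{deterministic} if $|Q_0|=1$ and each state has at most one outgoing transition per event. Runs start in $Q_0$. The event sequence of a run is its \emph{trace}, and $L(G)$ is the set of traces. A transition is \emph{moving} if its source and target differ.

Agent $A_i$ observes through the natural projection $\ell_i:E^*\to E_i^*$, which erases the events outside $E_i\subset E$. Projections are special labeling functions, so our lower bounds also hold in the setting of \cite{Zhang26}. Events in $E_1\cap E_2$ are \emph{common}. Events in $E_2\setminus E_1$, and their transitions, are \emph{private}. The agents \emph{cross} if $E_1$ and $E_2$ are neither nested nor disjoint. In that case we fix
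\[
a\in E_1\setminus E_2,\qquad b\in E_2\setminus E_1,\qquad c\in E_1\cap E_2 .
\]
Our examples use only these three events, and they all begin with an automaton of the following kind.

\begin{fact}\label{fact:head}
Let $d\ge1$ and let $U_1,\dots,U_r\subset(\{a,b\}^*c)^d$ be pairwise disjoint regular languages, not all empty. One can construct a deterministic FSA that generates the prefixes of their union, has only moving transitions, and has distinct states $p_1,\dots,p_r$ without outgoing transitions such that $U_j$ is the set of traces leading to $p_j$.
\end{fact}

\begin{proof}
Take the product of complete deterministic automata for the $U_j$ with a counter of the length modulo $2$. Keep the states visited by words of the union. No word of the union is a proper prefix of another, so the accepting states have no outgoing transitions. Merge those of $U_j$ into $p_j$.
\end{proof}

\subsection{The concurrent composition}

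The \emph{concurrent composition} $\CC_{\ell_1}(G,G)$ of Zhang and Giua \cite{ZG20} has states $Q\times Q$ and initial states $Q_0\times Q_0$. In one step, either both components take transitions with the same event of $E_1$, or one component takes a transition with an event outside $E_1$ while the other stays put. Two runs of $G$ can be combined into a run of $\CC_{\ell_1}(G,G)$ if and only if their traces have the same $\ell_1$-image. The states $(q,q)$ form the \emph{diagonal}.

\subsection{The analytical hierarchy}

A set is $\Sigma^1_1$ if it is defined by an arithmetical formula preceded by an existential quantifier over subsets of $\N$. It is \emph{hyperarithmetical} if it and its complement are both $\Sigma^1_1$. The hyperarithmetical sets include the arithmetical ones and are closed downward under Turing reducibility. The computably enumerable sets form the class $\Sigma^0_1$. Completeness refers to many-one reductions, and finite objects are identified with their codes. A \emph{tree} is a prefix-closed set of finite sequences over $\N$.

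\begin{fact}[Kleene, Spector; see \cite{Rogers67,Sacks90,Spector61}]\label{fact:rec}\leavevmode
\begin{enumerate}[(i)]
\item For each $\Sigma^1_1$ set $S$ there are uniformly computable trees $T_n$ such that $n\in S$ if and only if $T_n$ has an infinite path. There are $\Sigma^1_1$-complete sets, and they are not hyperarithmetical.
\item Some computable tree has an infinite path but no hyperarithmetical one.
\item Let $\Psi$ be a monotone arithmetical operator on subsets of $\N$. Put $Z^0=\emptyset$ and $Z^{\xi+1}=Z^\xi\cup\Psi(Z^\xi)$, and take unions at limit ordinals. The sequence is constant from $\CK$ on, and $Z^\xi$ is hyperarithmetical for every $\xi<\CK$.
\end{enumerate}
\end{fact}

\section{Supremal order-2 bygone-state opaque sublanguages}

\subsection{Formulation}

A \emph{restriction} of $G$ is a prefix-closed, possibly empty, language $K\subset L(G)$. A \emph{cut run} is a run $q_0\tr{s_1}q\tr{s_2}q'$ with a distinguished position. Its \emph{cut state} is $q$ and its \emph{$i$-view} is $(\ell_i(s_1),\ell_i(s_2))$. The \emph{bygone-state estimate} of $A_1$ under $K$ is
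\[
\Mt_1^K(\gamma,\gamma\zeta)=\{\text{cut states of the cut runs with trace in $K$ and $1$-view }(\gamma,\zeta)\}.
\]
Thus $A_1$ knows $K$, and what it estimates is the state of $G$.

\begin{definition}\label{def:opaque}
A restriction $K$ is \emph{$k$-opaque} if for every $k$-split $(\alpha,\beta)$ of a word of $\ell_2(K)$, there is $s_1s_2\in K$ with $\ell_2(s_1)=\alpha$, $\ell_2(s_2)=\beta$, and $|\Mt_1^K(\ell_1(s_1),\ell_1(s_1s_2))|>1$.
\end{definition}

The automaton $G$ is order-2 bygone-state opaque in the sense of \cite{Zhang26} exactly when $L(G)$ is $\infty$-opaque. For $k=0$ and deterministic $G$ we obtain the high-order opacity of \cite{CYLG22} for the task of distinguishing all pairs of distinct states.

A \emph{witness} for $(\alpha,\beta)$ is a pair $(\pi,\pi')$ of cut runs with the same $1$-view and different cut states, such that $\pi$ has $2$-view $(\alpha,\beta)$. The $\ell_2$-image of the trace of $\pi'$ is then a \emph{partner} of $(\alpha,\beta)$. Note that $(\pi',\pi)$ is a witness for the $2$-view of $\pi'$. A split is \emph{covered in $K$} if it has a witness with both traces in $K$. Definition~\ref{def:opaque} says that all $k$-splits of words of $\ell_2(K)$ are covered in $K$.

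One round of deletion is the monotone operator
\[
\Phi_k(K)=\{s\in K\mid\text{every $k$-split of every prefix of $\ell_2(s)$ is covered in $K$}\}
\]
on restrictions. Its fixed points are the $k$-opaque restrictions. Put $K^0=L(G)$ and $K^{\xi+1}=\Phi_k(K^\xi)$, and take intersections at limit ordinals. By monotonicity, every $K^\xi$ contains every $k$-opaque restriction.

\begin{definition}
The \emph{closure ordinal} $\cl_k(G)$ is the least $\xi$ with $K^{\xi+1}=K^\xi$. The language at this stage is the largest $k$-opaque restriction. It is denoted by $K_k\up$ and called the \emph{supremal $k$-opaque sublanguage}.
\end{definition}

\begin{theorem}\label{thm:main}
Let $A_1$ and $A_2$ observe through the natural projections onto $E_1$ and $E_2$, and let $k\in\N\cup\{\infty\}$.
\begin{enumerate}[(i)]
\item If $k=0$ or the agents do not cross, then $K_k\up$ is regular, and an automaton for it is computable from $G$. If in addition $k\in\{0,\infty\}$, then $\cl_k(G)\le1$.
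\item Given $G$ and $s$, it is decidable whether $s\in K_1\up$, and $\cl_1(G)\le\omega$. If the agents cross, there is a deterministic $G$ for which $K_1\up$ is not regular and $\cl_1(G)=\omega$.
\item The language $K_k\up$ is always $\Sigma^1_1$, and $\cl_k(G)\le\CK$. If the agents cross, there is a deterministic $G$ such that, for all $2\le k\le\infty$, the language $K_k\up$ is $\Sigma^1_1$-complete and $\cl_k(G)=\CK$.
\end{enumerate}
\end{theorem}

Parts (i), (ii), and (iii) are proved in Sections~\ref{sec:reg}, \ref{sec:one}, and \ref{sec:two}, respectively. The last of these is independent of the other two.

It is often convenient to work with the observations of $A_2$. Put $V^\xi=\ell_2(K^\xi)$ and $V\up=\ell_2(K_k\up)$, with $k$ understood. By induction, membership of a trace in $K^\xi$ depends only on its $\ell_2$-image:
\begin{equation}\label{eq:sat}
K^\xi=L(G)\cap\ell_2^{-1}(V^\xi).
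\end{equation}
Hence a word of $V^\xi$ belongs to $V^{\xi+1}$ if and only if all $k$-splits of its prefixes have partners in $V^\xi$. For $\xi=0$ this just means that they have witnesses. Likewise, $V\up$ is the largest prefix-closed $V\subset\ell_2(L(G))$ such that all $k$-splits of words of $V$ have partners in $V$.

\begin{fact}\label{fact:basic}\leavevmode
\begin{enumerate}[(i)]
\item If $(\alpha,\beta\beta')$ is covered in a restriction $K$, then so is $(\alpha,\beta)$.
\item Suppose a run with trace $s$ reads a letter of $\ell_2(s)$ by a moving private transition. Then the two splits of $\ell_2(s)$ adjacent to that letter have witnesses with both traces equal to $s$. In particular, $\ell_2(s)$ is a partner of both splits.
\item Deleting a nonmoving private transition from a cut run changes neither its $1$-view nor its cut state.
\end{enumerate}
\end{fact}

\begin{proof}
For (i), shorten the first run of a witness until its $2$-view is $(\alpha,\beta)$, and then shorten the second until the $1$-views agree. For (ii), cut the run just before and just after the transition. Item (iii) is immediate.
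\end{proof}

\begin{fact}\label{fact:round}
If $K$ is a regular restriction, then $\Phi_k(K)$ is effectively regular.
\end{fact}

\begin{proof}
Let $H$ be the product of $G$ with a deterministic automaton for $K$, restricted to the accepting states of the latter. In $\CC_{\ell_1}(H,H)$, label each step by the $\ell_2$-image of the event of the left component, or by $\ep$ if that component stays put. Add a loop labeled $\#$ at each state whose two $G$-components differ. This automaton generates $\alpha\#\beta$ if and only if $(\alpha,\beta)$ is covered in $K$. So the set $B$ of words that have an uncovered $k$-split is effectively regular, and $\Phi_k(K)=K\setminus\ell_2^{-1}(BE_2^*)$.
\end{proof}

\subsection{The regular cases}\label{sec:reg}

We begin with the splicing argument.

\begin{lemma}\label{lem:splice}
Suppose $(\alpha,\beta)$ has a witness and $\beta$ contains no common event. Then $(\alpha,\beta)$ has a partner $y$ with the following property. If $z$ is a prefix of $y$ but not of $\alpha$, then each $1$-split of $z$ has a partner that is a prefix of $\alpha$ or of $y$.
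\end{lemma}

\begin{proof}
Take a witness $(\pi,\pi')$. Combine the parts before the cuts into a run of $\CC_{\ell_1}(G,G)$, which ends off the diagonal. If this run visits the diagonal, replace the part of $\pi'$ up to the last visit by the corresponding part of $\pi$. Then delete the nonmoving private transitions of $\pi'$ after the cut. The result $(\pi,\pi'')$ is a witness. Let $y$ be the partner it gives.

Let $z=z'e$ be a prefix of $y$ but not of $\alpha$, where $e$ is a letter read by the transition $\tau$ of $\pi''$. The $1$-splits of $z$ are $(z',e)$ and $(z,\ep)$.

Suppose $\tau$ comes after the cut. There $\pi$ has no common event, so neither has $\pi''$. Hence $\tau$ is private and moving, and $z$ is a partner of both splits by Fact~\ref{fact:basic}(ii).

Suppose $\tau$ comes before the cut. It is not in the replaced part, since $z$ is not a prefix of $\alpha$. So it belongs to a step of the composition that ends off the diagonal. Truncate both runs after this step. Cutting them at their ends gives a witness for $(z,\ep)$ whose partner is a prefix of $\alpha$. If the step also starts off the diagonal, cutting them at its start does the same for $(z',e)$.

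Otherwise the step starts at the last visit to the diagonal, and $\pi$ and $\pi''$ coincide before it. If $e$ were common, $\pi$ would read $e$ in the same step and $z$ would be a prefix of $\alpha$. So $\tau$ is private. It is moving because the step leaves the diagonal. By Fact~\ref{fact:basic}(ii), $z$ is a partner of $(z',e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
In Cases 1--4 we show that each $k$-split of each $x\in V^1$ has a partner in $V^1$. Then $K_k\up=K^1$, and Fact~\ref{fact:round} applies.

\emph{Case 1: $k=0$.} Let $y$ be the partner of $(x,\ep)$ from Lemma~\ref{lem:splice}. For every prefix $z$ of $y$, the split $(z,\ep)$ has a witness, either by the lemma or because $z$ is a prefix of $x$. So $y\in V^1$.

\emph{Case 2: $E_2\subset E_1$.} Every partner of a split of $x$ equals $x$.

\emph{Case 3: $E_1\cap E_2=\emptyset$.} Take a witness for the split and delete all nonmoving private transitions from its second run. Every letter of the resulting partner $y$ is read by a moving private transition. By Fact~\ref{fact:basic}(ii), every split of a nonempty prefix of $y$ has a witness. So does $(\ep,\ep)$, because $x\in V^1$. Hence $y\in V^1$.

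In the remaining cases $E_1\subset E_2$, so the $2$-view of a cut run determines its $1$-view. For $\alpha\beta\in\ell_2(K)$ this gives
\begin{equation}\label{eq:nested}
(\alpha,\beta)\text{ is covered in }K\iff|\Mt_1^K(\ell_1(\alpha),\ell_1(\alpha\beta))|>1 .
\end{equation}

\emph{Case 4: $E_1\subset E_2$ and $k=\infty$.} Any partner $y$ of a split of $x$ satisfies $\ell_1(y)=\ell_1(x)$. The splits of prefixes of $x$ and those of $y$ have the same $\ell_1$-images, namely all splits of prefixes of $\ell_1(x)$. By \eqref{eq:nested}, $y\in V^1$.

\emph{Case 5: $E_1\subset E_2$ and $k<\infty$.} For a map $h:E_1^*\to2^{\{0,\dots,k\}}$, let $K(h)$ be the restriction consisting of the traces $s$ such that
\[
|\ell_1(s_2)|\in h(\ell_1(s_1s_2))\quad\text{whenever $s_1s_2$ is a prefix of $s$ and $|\ell_2(s_2)|\le k$.}
\]
Call $h$ \emph{justified at $\gamma$} if for each $j\in h(\gamma)$ we can write $\gamma=\gamma_1\gamma_2$ with $|\gamma_2|=j$ and $|\Mt_1^{K(h)}(\gamma_1,\gamma)|>1$. If $h$ is justified everywhere, then $K(h)$ is $k$-opaque by \eqref{eq:nested}. Conversely, let $K$ be $k$-opaque and put
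\[
h(\gamma)=\{\,|\gamma_2| : \gamma=\gamma_1\gamma_2,\ |\gamma_2|\le k,\ |\Mt_1^K(\gamma_1,\gamma)|>1\,\}.
\]
Then $K\subset K(h)$ by \eqref{eq:nested}, and therefore $h$ is justified everywhere. So $K_k\up$ is the union of the languages $K(h)$ over all everywhere justified $h$.

For $\gamma=\ell_1(s)$, both the condition $s\in K(h)$ and justification at $\gamma$ depend only on the values of $h$ on the prefixes of $\gamma$. All other values may be set to $\emptyset$. Thus $s\in K_k\up$ if and only if values can be assigned to the prefixes of $\ell_1(s)$ so that $h$ is justified at each of them and $s\in K(h)$.

Write $\gamma=e_1\cdots e_n$ together with these values as the annotated word $h_0e_1h_1\cdots e_nh_n$. A finite automaton reading this word can guess a run of $G$ with $\ell_1$-image $\gamma$. It can check that the trace is in $K(h)$ by remembering the current value of $h$ and the last $k$ events from $E_2$. It can also guess a cut, record its state, and count up to $k$ letters of $\gamma$ after it. By Boolean closure, the annotated words justified at their end form an effectively regular language, and so do those justified at every prefix. An automaton for $K_k\up$ reads $s$, guesses the annotation, and checks both conditions.
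\end{proof}

\subsection{Delay one}\label{sec:one}

In this subsection $k=1$. The \emph{level} of a word is its number of common events. A word and all partners of its splits have the same level.

\begin{lemma}\label{lem:enough}
Let $V\subset\ell_2(L(G))$ be prefix-closed. Suppose every $1$-split of a word of $V$ has a witness, and every split $(\alpha,e)$ with $\alpha e\in V$ and $e$ a common event has a partner in $V$. Then $V\subset V\up$.
\end{lemma}

\begin{proof}
For each remaining $1$-split $(\alpha,\beta)$ of a word of $V$, add to $V$ all prefixes of the partner given by Lemma~\ref{lem:splice}. A new word is not a prefix of $\alpha\in V$, so by that lemma its $1$-splits have partners in the enlarged set. Hence the enlarged set is contained in $V\up$.
\end{proof}

\begin{theorem}\label{thm:level}
Every word $x\in V^{N+1}$ of level at most $N$ belongs to $V\up$.
\end{theorem}

\begin{proof}
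For $N=0$, apply Lemma~\ref{lem:enough} to the prefixes of $x$. Let $N\ge1$. By induction we may assume that $x$ has level $N$. Write $x=\alpha e\eta$, where $e$ is the last common event. By induction, $\alpha\in V\up$.

The split $(\alpha,e)$ has a witness $(\pi,\pi')$ with partner in $V^N$. In both runs, the only common event after the cut is one occurrence of $e$. Truncate both runs just after it. We still have a witness, and its partner $y$ is in $V^N$. Write $y=\alpha_0\theta e$, where $\theta$ consists of private events and is as long as possible. By induction, $\alpha_0\theta\in V\up$. Since $y\in V^1$, the split $(y,\ep)$ has a witness $(\rho,\rho')$.

Each letter of $\theta$ is read by one transition of $\pi'$ and one of $\rho$. Let $\theta'$ be the shortest prefix of $\theta$ such that the remaining letters are read by nonmoving transitions in both runs. Delete these transitions from $\pi'$ and $\rho$, and put $y'=\alpha_0\theta'e$. By Fact~\ref{fact:basic}(iii), $y'$ is a partner of $(\alpha,e)$, and $(y',\ep)$ has a witness.

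We claim that $(\alpha_0\theta',e)$ has $y'$ or $\alpha e$ as a partner. If $\theta'\ne\ep$, one of the two shortened runs reads the last letter of $\theta'$ by a moving transition, and Fact~\ref{fact:basic}(ii) gives the partner $y'$. Let $\theta'=\ep$. The cut of $\pi'$ is preceded by exactly $N-1$ common events, so the shortened $\pi'$ has $2$-view $(\alpha_0,e)$. Then $(\pi',\pi)$ is a witness with partner $\alpha e$.

Let $V$ consist of $V\up$, the prefixes of $x$, and $y'$. This set is prefix-closed, and all $1$-splits of its words have witnesses. Outside $V\up$, only $\alpha e$ and $y'$ can end with a common event, and we have found the required partners for both. Lemma~\ref{lem:enough} gives $x\in V\up$.
\end{proof}

By Theorem~\ref{thm:level} and \eqref{eq:sat}, $s\in K_1\up$ if and only if $s\in K^{|s|+1}$. This is decidable by Fact~\ref{fact:round}, and it implies $\cl_1(G)\le\omega$. The next example completes the proof of Theorem~\ref{thm:main}(ii).

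\begin{example}
Let the agents cross. By Fact~\ref{fact:head}, take an automaton in which
\begin{itemize}
\item $(ab)^nc$ and $(ab)^nbc$ lead to the state $g_{n\bmod2}$, for $n\ge2$;
\item $a^ib^mc$ leads to the state $t_i$, for $m\ge2$ and $i=m\bmod2$.
\end{itemize}
For $i=0,1$, attach to $t_i$ a cycle through fresh states labeled $D_i=b^{1+i}ccbc$. Also add, for $i=0,1$, the transitions
\begin{gather*}
g_0\tr{b}h_0\tr{b}h_1,\qquad h_i\tr{c}p_i\tr{c}f_0,\\
g_1\tr{b}h_0'\tr{b}h_1',\qquad h_i'\tr{c}p\tr{c}f_1,\\
f_i\tr{b}f_i,\qquad f_i\tr{c}g_{1-i}.
\end{gather*}
The resulting $G$ is deterministic. A run through $t_0$ or $t_1$ is \emph{auxiliary}. A run through $g_0$ or $g_1$ with $n$ occurrences of $a$ is a \emph{main run of index $n$}. By counting the $a$'s, $A_1$ learns the kind of the run, and also $i$ or $n$. For $j\ge1$, the $(3j-2)$th $c$ takes a main run of index $n$ to $g_0$ if $n+j$ is odd, and to $g_1$ otherwise. For $m\ge2$, $j\ge1$, and $i=m\bmod2$, put
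\[
z(m,j)=b^mc\,D_i^{\,j-1}\,b^{1+i}cc,\qquad x_m=b^mc\,D_i^{\,m-1}\,b .
\]

(a) \emph{Every $x\in V\up$ of level $3j$ that ends with $c$ equals some $z(m,j)$.} Consider a witness for $(x,\ep)$. Two main runs of the same index, cut after exactly $3j$ occurrences of $c$, have the same cut state, $f_0$ or $f_1$. So the runs are auxiliary, which gives the claim.

(b) \emph{If $z(m,j)\in V\up$, then $z(m',j)\in V\up$ for some $m'$ such that $\{m,m'\}=\{n,n+1\}$, $n\ge2$, and $n+j$ is odd.} Take a witness, with partner in $V\up$, for the split before the last letter of $z(m,j)$. Each run visits exactly one state between its $(3j-1)$th and $3j$th $c$. These states can differ only for main runs of an index $n$ with $n+j$ odd, and then they are $p_i$ and $p_{1-i}$, where $i=m\bmod 2$. By (a), the partner truncated after its last $c$ is some $z(m',j)$. Its run passes through $p_{1-i}$, so $m'$ and $m$ have different parities. Both lie in $\{n,n+1\}$.

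(c) \emph{No $z(m,m)$ is in $V\up$.} For $j=m$, statement (b) forces $m'=n=m-1\ge2$. So $z(m,m)\in V\up$ implies $m\ge3$ and, by prefix-closure, $z(m-1,m-1)\in V\up$. This is impossible for the least such $m$.

(d) \emph{Every $x_m$ is in $V\up$.} Let $V$ be the set of prefixes of the words $x_m$. We show that every $1$-split of a word of $V$ has a partner in $V$. Each position of $x_m$ either is adjacent to a $b$ or precedes the last letter of a prefix $z(m,j)$ with $j<m$. At positions of the first kind, apply Fact~\ref{fact:basic}(i) and (ii) to the auxiliary run for $x_m$, all of whose transitions are moving. For the second kind, choose $n\in\{m-1,m\}$ with $n+j$ odd, and let $\{m,m'\}=\{n,n+1\}$. If $n=m-1$, then $j\le m-2$. So in both cases $n\ge2$ and $j<m'$. The main runs of index $n$ with images $z(m,j)$ and $z(m',j)$, cut before the last $c$, form a witness with partner $z(m',j)\in V$. Fact~\ref{fact:basic}(i) handles the split at the same position with empty second part.

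By (c) and (d), for even $m\ge2$ we have $b^mcD_0^{\,j}\in V\up$ if and only if $j<m$. So neither $V\up$ nor $K_1\up$ is regular. All finite stages are regular by Fact~\ref{fact:round}, and hence $\cl_1(G)=\omega$.
\end{example}

\subsection{Delay two and beyond}\label{sec:two}

Let the agents cross. We encode the vertices of an infinite directed graph as observations of $A_2$, so that an opaque restriction can keep a vertex only if it keeps a successor. Witnesses are symmetric, so the direction of an edge has to come from elsewhere. We obtain it from two instants, one bygone and one current, which are used alternately along a path. The proof has four steps.

\subsubsection{Step 1: an automaton for a graph}

For $u\in(\{a,b\}^*c)^d$, the \emph{pair of $u$} is $(x,y)\in\N^d\times\N^d$, where $x_i$ and $y_i$ are the numbers of $a$'s and $b$'s in the $i$th block of $u$. Then $\ell_1(u)=w_a(x)$ and $\ell_2(u)=w_b(y)$, where $w_e(x)=e^{x_1}c\cdots e^{x_d}c$.

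\begin{definition}\label{def:graph}
A \emph{presented graph} $\Gamma$ consists of a directed graph $(X,\to)$ with $X\subset\N^d$, a partition of $X$ into \emph{even} and \emph{odd} vertices, and regular languages $U_1,U_2,U_3\subset(\{a,b\}^*c)^d$, not all empty, such that:
\begin{enumerate}[(1)]
\item every edge $x\to y$ joins vertices of opposite parity, and $x+y$ has no zero coordinate;
\item the pairs of the words of $U_1$ are exactly the $(x,x)$ with $x$ even;
\item the pairs of the words of $U_2$ are exactly the $(x,y)$ with $x$ even and $x\to y$;
\item the pairs of the words of $U_3$ are exactly the $(x,y)$ with $x$ odd and either $y=x$ or $x\to y$.
\end{enumerate}
\end{definition}

The three languages are pairwise disjoint. Let $G_\Gamma$ be the automaton of Fact~\ref{fact:head} for them, extended by the following transitions, in which $t,r_0,r_1$ and all bullets are distinct new states:
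\begin{gather*}
p_1\tr{c}\bullet\tr{c}r_0,\qquad p_2\tr{c}\bullet\tr{b}\bullet\tr{c}r_0,\\
p_3\tr{c}t,\qquad t\tr{b}\bullet\tr{a}\bullet\tr{c}r_0,\qquad t\tr{a}\bullet\tr{c}r_1 .
\end{gather*}
This automaton is deterministic and all its transitions are moving. Its maximal traces are the traces with $d+2$ occurrences of $c$. They have four types, listed in Table~\ref{tab:types}.

\begin{table}[htbp]
\centering
\begin{tabular}{clllcc}
\toprule
type & trace & $\ell_1$-image & $\ell_2$-image & state after $u$ & last state\\
\midrule
1 & $u\,cc$, \ $u\in U_1$ & $w_a(x)\,cc$ & $w_b(y)\,cc$ & $p_1$ & $r_0$\\
2 & $u\,cbc$, \ $u\in U_2$ & $w_a(x)\,cc$ & $w_b(y)\,cbc$ & $p_2$ & $r_0$\\
3 & $u\,cbac$, \ $u\in U_3$ & $w_a(x)\,cac$ & $w_b(y)\,cbc$ & $p_3$ & $r_0$\\
4 & $u\,cac$, \ $u\in U_3$ & $w_a(x)\,cac$ & $w_b(y)\,cc$ & $p_3$ & $r_1$\\
\bottomrule
\end{tabular}
\caption{The maximal traces of $G_\Gamma$, where $(x,y)$ is the pair of $u$.}
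\label{tab:types}
\end{table}

The \emph{code} of a vertex $x$ is
\[
\code{x}=\begin{cases}w_b(x)\,cc&\text{if $x$ is even,}\\ w_b(x)\,cbc&\text{if $x$ is odd.}\end{cases}
\]

\subsubsection{Step 2: from opaque restrictions to paths}

\begin{theorem}\label{thm:sound}
Let $K$ be a $2$-opaque restriction of $G_\Gamma$. If $\code{x}\in\ell_2(K)$, then $\code{y}\in\ell_2(K)$ for some edge $x\to y$.
\end{theorem}

\begin{proof}
First let $x$ be any vertex with $w_b(x)cc\in\ell_2(K)$. Take a witness $(\pi,\pi')$ for the $2$-split $(w_b(x),cc)$ with both traces in $K$. Both traces are maximal, and both cut states are among $p_1,p_2,p_3$. The run $\pi$ has type 1 or 4. If it had type 4, then $\pi'$, which has the same $\ell_1$-image, would have type 3 or 4, and both cut states would be $p_3$. So $\pi$ has type 1, its pair is $(x,x)$, and $x$ is even. The run $\pi'$ has the same $\ell_1$-image and another cut state. It therefore has type 2 and a pair $(x,y)$ with $x\to y$. Its $\ell_2$-image is $\code{y}$. This proves the theorem for even $x$. It also shows that
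\begin{equation}\label{eq:dead}
w_b(x)\,cc\notin\ell_2(K)\quad\text{for every odd vertex }x .
\end{equation}

Now let $x$ be odd, and take a witness $(\pi,\pi')$ for $(\code{x},\ep)$ with both traces in $K$. Both runs are maximal and are cut at their ends. The run $\pi$ has type 2 or 3, so it ends in $r_0$. Hence $\pi'$ ends in $r_1$ and has type 4. Comparing $\ell_1$-images shows that $\pi$ has type 3, with a pair $(x',x)$ in which $x'$ is odd. Edges change parity, so $x'=x$. Thus $\pi'$ has a pair $(x,y)$ with $y=x$ or $x\to y$, and its $\ell_2$-image is $w_b(y)cc$. By \eqref{eq:dead}, $y\ne x$. So $x\to y$, the vertex $y$ is even, and this image is $\code{y}$.
\end{proof}

\begin{remark}
The runs of type 4 with pair $(x,x)$ are the spliced runs mentioned in the introduction. Since the runs of types 3 and 4 meet in $p_3$, they cannot be left out of $G_\Gamma$. If they survived, an odd vertex would need no successor. By \eqref{eq:dead}, opacity itself removes them.
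\end{remark}

\subsubsection{Step 3: from paths to opaque restrictions}

For $Y\subset X$, let $K_Y$ be the set of prefixes of those maximal traces whose $\ell_2$-image is the code of a vertex of $Y$.

\begin{theorem}\label{thm:complete}
If every vertex of $Y$ has a successor and a predecessor in $Y$, then $K_Y$ is $\infty$-opaque, and $\code{x}\in\ell_2(K_Y)$ for all $x\in Y$.
\end{theorem}

\begin{proof}
Each edge $x\to y$ inside $Y$ gives two runs with traces in $K_Y$, equal $\ell_1$-images, and $\ell_2$-images $\code{x}$ and $\code{y}$. They have the pairs $(x,x)$ and $(x,y)$. Their types are 1 and 2 if $x$ is even, and 3 and 4 if $x$ is odd. This proves the second assertion.

By Fact~\ref{fact:basic}(i), it remains to cover the splits of $\code{x}$ for $x\in Y$. For $0\le g\le d+2$, let \emph{gap $g$} of a word or run consist of the positions preceded by exactly $g$ occurrences of $c$. If $\code{x}$ has a $b$ in gap $g$, then every split in this gap is adjacent to a $b$ and is covered by Fact~\ref{fact:basic}(ii). Otherwise the gap contains a single split. This split is the $2$-view of every run with image $\code{x}$ that is cut in gap $g$. There are three cases.

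\emph{Case $g<d$ or $g=d+1$.} Take the two runs of an edge $x\to y$ inside $Y$. By Definition~\ref{def:graph}(1), $\code{y}$ has a $b$ in gap $g$. Cutting the run for $y$ before and after this $b$ gives one $1$-view and two different states. The run for $x$ has a cut with the same $1$-view, necessarily in gap $g$. Its cut state differs from at least one of the two, so we have a witness.

\emph{Case $g=d$.} The vertex $x$ lies on an edge inside $Y$ with an even source: an outgoing edge if $x$ is even, and an incoming edge if $x$ is odd. The two runs of this edge, cut at $p_1$ and $p_2$, form a witness when the run for $x$ is put first.

\emph{Case $g=d+2$.} In the same way, $x$ lies on an edge inside $Y$ with an odd source. The two runs of this edge, cut at $r_0$ and $r_1$, form a witness.
\end{proof}

\subsubsection{Step 4: counter programs with choice}

A \emph{program} has finitely many locations, numbered by integers, finitely many counters over $\N$, and finitely many rules. A rule leads from one location to another, possibly the same, and performs one operation. It may do nothing, increment a counter, decrement a positive counter, test a counter for zero, or \emph{choose} an arbitrary new value for a counter. On input $n$, the program starts in a location $l_0$ with counter values $(n,0,\dots,0)$. Every total computable function can be evaluated by a deterministic subroutine without choice \cite{Minsky67}.

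Given a program $P$, add a location $l_*$ with two rules that do nothing, one leading to $l_*$ and one to $l_0$. Consider the tuples consisting of a parity bit, a location, and counter values. Let an edge flip the bit and apply a rule. Replacing each coordinate $v$ by $2v+1$ gives a graph on a subset of $\N^d$ whose vertices have no zero coordinates.

Each rule relates the old and new values coordinate by coordinate. Every relation $(v,v')$ that occurs is represented by a regular set of blocks with $2v+1$ occurrences of $a$ and $2v'+1$ occurrences of $b$:
\[
\begin{array}{ll@{\qquad\quad}ll}
v'=v: & (aabb)^*abc, & v,v'\text{ arbitrary}: & (aa)^*(bb)^*abc,\\
v'=v+1: & (aabb)^*bb\,abc, & v,v'\text{ fixed}: & (aa)^v(bb)^{v'}abc.\\
v'=v-1: & (aabb)^*aa\,abc,
\end{array}
\]
So $U_1,U_2,U_3$ can be taken to be finite unions of concatenations of these sets. We obtain a presented graph $\Gamma_P$.

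Let $x^n$ be the odd vertex for the start configuration on input $n$. The infinite paths from $x^n$ correspond to the infinite computations of $P$ on $n$. Moreover, $x^n$ has a predecessor at location $l_*$, and every vertex at $l_*$ lies on a cycle of length two.

For uniformly computable trees $T_n$, let $P_T$ be the following program. It stores $n$ and the code of a sequence $\sigma$, initially empty. It repeatedly tests whether $\sigma\in T_n$, stops if not, and otherwise chooses a number and appends it to $\sigma$. All subroutines terminate. Hence $P_T$ has an infinite computation on $n$ if and only if $T_n$ has an infinite path, and the numbers chosen in an infinite computation form such a path.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
A trace lies in $K_k\up$ if and only if some $k$-opaque restriction contains it. Being a $k$-opaque restriction is an arithmetical condition, so $K_k\up$ is $\Sigma^1_1$. Let $\Psi(Z)$ be the set of $s\in L(G)$ such that some $k$-split of a prefix of $\ell_2(s)$ has no witness with both traces outside $Z$. This operator is monotone and arithmetical, and its stages are $L(G)\setminus K^\xi$. Fact~\ref{fact:rec}(iii) gives $\cl_k(G)\le\CK$.

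Let $S$ be $\Sigma^1_1$-complete, with trees $T_n$ as in Fact~\ref{fact:rec}(i). Put $P=P_T$ and $G=G_{\Gamma_P}$, and let $2\le k\le\infty$. We claim that
\[
n\in S\iff\code{x^n}\in V\up .
\]
Suppose $\code{x^n}\in V\up$. Since $K_k\up$ is $2$-opaque, repeated use of Theorem~\ref{thm:sound} gives an infinite path from $x^n$, so $n\in S$. Conversely, let $n\in S$. Let $Y$ consist of an infinite path from $x^n$ and a cycle of length two through a predecessor of $x^n$. Theorem~\ref{thm:complete} gives $K_Y\subset K_k\up$ and $\code{x^n}\in V\up$.

From $n$ one can compute a trace $s_n$ of type 3 with $\ell_2(s_n)=\code{x^n}$. By \eqref{eq:sat}, the map $n\mapsto s_n$ reduces $S$ to $K_k\up$. So $K_k\up$ is $\Sigma^1_1$-complete. In particular, it is not hyperarithmetical, and by Fact~\ref{fact:rec}(iii) it differs from $K^\xi$ for all $\xi<\CK$.
\end{proof}

\subsection{Supervisors}

Let $E=\{a,b,c\}$, $E_1=\{a,c\}$, and $E_2=\{b,c\}$. Consider supervisors that see every event and can disable $a$ and $b$, but not $c$. Their closed-loop languages are exactly the nonempty restrictions $K$ with $Kc\cap L(G)\subset K$ \cite{RW87}, and finite-state supervisors correspond to regular $K$. Call such a $K$ a \emph{solution} if it is $k$-opaque.

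\begin{theorem}\label{thm:control}
Let $2\le k\le\infty$. For deterministic FSAs $G$ in this setting, the following hold.
\begin{enumerate}[(i)]
\item Deciding whether $G$ has a solution is $\Sigma^1_1$-complete.
\item Some $G$ has a solution but no hyperarithmetical solution.
\item Deciding whether $G$ has a regular solution is $\Sigma^0_1$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a program $P$, an input $n$, and an odd vertex $y^*$ of $\Gamma_P$ at location $l_*$. Add the even vertex $o=(0,\dots,0)$ and the edges $y^*\to o\to x^n$. Add the \emph{new words} $c^d$, $w_b(x^n)$, and $w_a(y^*)$ to $U_1$, $U_2$, and $U_3$, respectively. The result is a presented graph, and its automaton $G_{P,n}$ is computable from $P$ and $n$.

Every solution $K$ contains the trace $c^{d+2}=\code{o}$. By Theorem~\ref{thm:sound}, there is an infinite path from $o$, and it passes through $x^n$. Such a path is computable from $K$, because the edge relation is decidable and $\ell_2(K)$ can be enumerated from $K$ until the code of a successor appears. So every solution computes an infinite computation of $P$ on $n$.

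Conversely, suppose $P$ has an infinite computation on $n$. Let $Y$ consist of its vertices, the vertex $o$, and the cycle of length two through $y^*$. By Theorem~\ref{thm:complete}, $K_Y$ is nonempty and $k$-opaque. Let $s\in K_Y$ and $sc\in L(G_{P,n})$, and let $s'\in K_Y$ be a maximal trace extending $s$. We check that $sc\in K_Y$.
\begin{itemize}
\item If $s$ contains at least $d$ occurrences of $c$, then $c$ is the only event enabled after $s$. So $sc$ is a prefix of $s'$.
\item If $sc$ is a prefix of a new word, then $sc\in K_Y$, because all three new words are in $K_Y$.
\item Otherwise the unfinished last block of $s$ lies in $\{aa,bb\}^*ab$. No new word contains both $a$ and $b$, so $s'$ starts with an old word. Its blocks lie in $\{aa,bb\}^*abc$, so $sc$ is a prefix of $s'$.
\end{itemize}
Thus $K_Y$ is a solution. It is regular if $Y$ is finite.

For (i), being a solution is an arithmetical condition, which gives membership in $\Sigma^1_1$. Hardness follows by taking $P=P_T$ for the trees of a $\Sigma^1_1$-complete set. For (ii), take $P=P_T$ with every $T_n$ equal to the tree of Fact~\ref{fact:rec}(ii).

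For (iii), one can enumerate the regular languages and test whether each is a solution, using Fact~\ref{fact:round}. For hardness, let $P$ choose a number $t$ and simulate the $n$th Turing machine for $t$ steps. If the machine has halted, $P$ loops forever in one location without changing the counters, and otherwise it stops. If the machine halts, $Y$ can be taken finite, so there is a regular solution. If it does not halt, there is no solution at all.
\end{proof}

\section{Conclusion}

Order-2 bygone-state opacity is decidable, and every round of deleting its violations preserves regularity. Nevertheless, for natural projections and agents who know the restriction, the limit can be $\Sigma^1_1$-complete. This happens exactly when the agents cross and the delay is at least two. The verification result of \cite{Zhang26} therefore extends to the computation of supremal sublanguages for nested or disjoint observable event sets, and for no other pair of projections.

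Our positive results assume natural projections and allow every event to be disabled. We leave open the corresponding classification for general labeling functions, under which $A_1$ may see an event of $A_2$ without recognizing it.

\begin{thebibliography}{99}

\bibitem{AP86} K.~R. Apt and G.~D. Plotkin. Countable nondeterminism and random assignment. \emph{Journal of the ACM}, 33(4):724--767, 1986.

\bibitem{BBBCD07} E.~Badouel, M.~Bednarczyk, A.~Borzyszkowski, B.~Caillaud, and P.~Darondeau. Concurrent secrets. \emph{Discrete Event Dynamic Systems}, 17(4):425--446, 2007.

\bibitem{Chandra78} A.~K. Chandra. Computable nondeterministic functions. In \emph{Proc. 19th FOCS}, pages 127--131, 1978.

\bibitem{CYLG22} B.~Cui, X.~Yin, S.~Li, and A.~Giua. You don't know what I know: On notion of high-order opacity in discrete-event systems. arXiv:2203.17051, 2022.

\bibitem{DDM10} J.~Dubreil, P.~Darondeau, and H.~Marchand. Supervisory control for opacity. \emph{IEEE Transactions on Automatic Control}, 55(5):1089--1100, 2010.

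\bibitem{Meyden98} R.~van der Meyden. Common knowledge and update in finite environments. \emph{Information and Computation}, 140(2):115--157, 1998.

\bibitem{Minsky67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{PR79} G.~L. Peterson and J.~H. Reif. Multiple-person alternation. In \emph{Proc. 20th FOCS}, pages 348--363, 1979.

\bibitem{RW87} P.~J. Ramadge and W.~M. Wonham. Supervisory control of a class of discrete event processes. \emph{SIAM Journal on Control and Optimization}, 25(1):206--230, 1987.

\bibitem{Rogers67} H.~Rogers, Jr. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

\bibitem{SH11} A.~Saboori and C.~N. Hadjicostis. Verification of $K$-step opacity and analysis of its complexity. \emph{IEEE Transactions on Automation Science and Engineering}, 8(3):549--559, 2011.

\bibitem{Sacks90} G.~E. Sacks. \emph{Higher Recursion Theory}. Springer, 1990.

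\bibitem{Spector61} C.~Spector. Inductively defined sets of natural numbers. In \emph{Infinitistic Methods}, pages 97--102. Pergamon, 1961.

\bibitem{Yin26} X.~Yin. Opacity in discrete event systems: A perspective and overview. arXiv:2602.22713, 2026.

\bibitem{Zhang26} K.~Zhang. Order-2 bygone-state opacity of labeled finite-state automata. arXiv:2606.26503, 2026.

\bibitem{ZG20} K.~Zhang and A.~Giua. On detectability of labeled Petri nets and finite automata. \emph{Discrete Event Dynamic Systems}, 30(3):465--497, 2020.

\bibitem{ZHGS24} K.~Zhang, X.~Han, A.~Giua, and C.~Seatzu. High-order observers and high-order state-estimation-based properties of discrete-event systems. arXiv:2408.06141, 2024.

\end{thebibliography}

\end{document}
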